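# A Short Proof of the Differentiability in $p$ of Best Linear $L_p$ Approximations

Claude

*Autonomous unpublished manuscript*

A short proof is given of the theorem of Fletcher, Grant, and Hebden that the parameters of a best linear $L_p$ approximation are continuous and differentiable in $p$ for $p\ge 2$. The functions need only be bounded and measurable on a set of finite measure, with a basis that is independent modulo null sets. The known formula for the derivative is recovered whenever the matrix in it is invertible. The derivative is also found when that matrix is singular, so that approximation on a finite point set is included.

---

In Pólya's method [7] a Chebyshev approximation is reached by following best $L_p$ approximations as $p$ grows, and it is natural to ask how smooth this path is. Fletcher, Grant, and Hebden [3] stated that it is differentiable for $p\ge2$ and gave its derivative. Their proof averages a Hessian matrix along a segment, bounds the inverse of the average, and deduces first continuity and then differentiability. It rests on a lemma asserting that the Hessian is always positive definite. A note in [3] records Powell's objection that this is false for discrete problems. Under the hypotheses stated there it can fail on an interval too, as the Note below shows.

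The shortest alternative known to me is to apply the implicit function theorem to the normal equations, as is done in [6, 1] for a parameter in the measure. This again requires an invertible Hessian. In its usual form it also requires the Hessian to be continuous in $p$, which can fail at $p=2$ when the error vanishes on a set of positive measure. Related work is that of Holmes and Kripke [5] on dependence on the approximated function, and of Egger and Taylor [2] on dependence on $p$. I have not been able to consult [2], and claim no priority over it for the discrete case.

The proof below uses the monotonicity of a power function and one scalar limit. It needs no implicit function theorem, no bounds on eigenvalues or on the parameters, and no separate proof of continuity. A single inequality settles the invertible case, and one more paragraph settles the singular case. The device of testing a convex problem at a fixed distance from its expected solution is borrowed from statistics; see Hjort and Pollard [4, Lemma 2]. No result of the cited papers is assumed.

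Let $B$ carry a finite measure $dB$, and let $f,\phi_1,\ldots,\phi_n$ be bounded measurable real functions on $B$. Suppose that

$$l(\mathbf a)=\sum_{i=1}^n a_i\phi_i$$

vanishes almost everywhere only when $\mathbf a=\mathbf 0$; without this the parameters are not determined. These assumptions cover independent continuous functions on a closed bounded region, and also on a finite point set, where integrals are sums. For $q>1$ write

$$s_q(t)=|t|^{q-1}\operatorname{sgn}t .$$

This function is strictly increasing, and $s_q(ct)=s_q(c)s_q(t)$. By convention $s_q(t)\log|t|=0$ at $t=0$, and $|t|^0=1$ for all $t$.

The integral $\int_B|f-l(\mathbf a)|^q\,dB$ is differentiable and strictly convex in $\mathbf a$, and tends to infinity with $|\mathbf a|$. It therefore has a unique minimizer $\mathbf a_q$, whose error $r_q=f-l(\mathbf a_q)$ is characterized by the normal equations

$$\int_B s_q(r_q)\,l(\mathbf h)\,dB=0\qquad\text{for all }\mathbf h\in R^n. \tag{1}$$

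Now fix $p\ge2$, and define a symmetric matrix $C$ and a vector $\mathbf b$ by

$$C_{ij}=\int_B|r_p|^{p-2}\phi_i\phi_j\,dB,\qquad b_i=\int_B s_p(r_p)\log|r_p|\,\phi_i\,dB. \tag{2}$$

Since $\mathbf h^TC\mathbf h=\int_B|r_p|^{p-2}l(\mathbf h)^2\,dB$, the matrix $C$ is positive semidefinite, and

$$C\mathbf h=\mathbf 0\quad\text{implies}\quad r_p\,l(\mathbf h)=0\ \text{ almost everywhere.} \tag{3}$$

Thus $\mathbf b$ is orthogonal to the null space of $C$, and the system

$$(p-1)\,C\mathbf d=\mathbf b \tag{4}$$

is solvable. By strict convexity, exactly one of its solutions minimizes $\|l(\mathbf d)\|_p$. The result can now be stated.

**THEOREM.** *Under the assumptions above, $\mathbf a_p$ is differentiable, and hence continuous, at every $p\ge2$. If $C$ is invertible, then*

$$\frac{d}{dp}(\mathbf a_p)_i=\frac1{p-1}\sum_{j=1}^n[C^{-1}]_{ij}\int_B|r_p|^{p-2}r_p\log|r_p|\,\phi_j\,dB. \tag{5}$$

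*In every case the derivative is the solution $\mathbf d$ of (4) for which $\|l(\mathbf d)\|_p$ is least.*

Equation (5) is the formula of [3]. The only calculation needed is the following.

**LEMMA.** *For fixed $p\ge2$, as $\delta\to0$,*

$$\frac{s_{p+\delta}(t-\delta y)-s_p(t)}{\delta}\;\longrightarrow\; s_p(t)\log|t|-(p-1)|t|^{p-2}y,$$

*uniformly for $t$ and $y$ in bounded sets.*

*Proof.* Put $z=t-\delta y$. By the mean value theorem, applied to $s_{p+\delta}(z)-s_p(z)$ and to $s_p(z)-s_p(t)$, the quotient equals

$$s_\kappa(z)\log|z|-(p-1)|\xi|^{p-2}y$$

for some $\kappa$ between $p$ and $p+\delta$ and some $\xi$ between $t$ and $z$. This expression is continuous in $(\kappa,z,\xi,y)$ for $\kappa>1$, hence uniformly continuous on compact sets, and $(\kappa,z,\xi)\to(p,t,t)$ uniformly.

## Proof of the Main Theorem

Let $\mathbf d$ be the stated solution of (4), and suppose that it is not the derivative. Then there are $\varepsilon>0$ and a sequence of nonzero $\delta\to0$ along which, with $q=p+\delta$,

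$$\frac{\mathbf a_q-\mathbf a_p}{\delta}=\mathbf d+\lambda\mathbf e,\qquad \lambda\ge\varepsilon,\quad|\mathbf e|=1 .$$

Here $\lambda$ and $\mathbf e$ depend on $\delta$. After passing to a subsequence, $\mathbf e$ tends to a unit vector $\mathbf h$. Put $g=l(\mathbf d)$, $v=l(\mathbf e)$ and $w=l(\mathbf h)$, so that $v\to w$ uniformly and $r_q=r_p-\delta(g+\lambda v)$.

Because $s_q$ is increasing, the quantity $\delta^{-1}s_q\big(r_p-\delta(g+\theta v)\big)\,v$ is nonincreasing in $\theta$ at each point of $B$, whatever the signs of $\delta$ and $v$. Its integral is zero at $\theta=\lambda$ by (1), and is therefore nonnegative at $\theta=\varepsilon$. Also $\int_Bs_p(r_p)\,v\,dB=0$ by (1). The Lemma, (2) and (4) now give

$$
\begin{aligned}
0&\le\int_B\frac{s_q\big(r_p-\delta(g+\varepsilon v)\big)-s_p(r_p)}{\delta}\,v\,dB\\
&\longrightarrow\ \mathbf h^T\big[\mathbf b-(p-1)C(\mathbf d+\varepsilon\mathbf h)\big]=-\varepsilon(p-1)\,\mathbf h^TC\mathbf h .
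\end{aligned}
$$

Since $C$ is positive semidefinite, $C\mathbf h=\mathbf 0$. If $C$ is invertible this is a contradiction, and (5) is proved.

If $C$ is singular, pass to a further subsequence on which $1/\lambda\to\tau\in[0,1/\varepsilon]$. By (3), $r_q=-\delta\lambda(g/\lambda+v)$ at almost every point where $w\ne0$. Hence (1) gives $\int_Bs_q(g/\lambda+v)\,w\,dB=0$, and by bounded convergence $\int_Bs_p(\tau g+w)\,w\,dB=0$. On the other hand, every $\mathbf d+\theta\mathbf h$ solves (4), so $\|g+\theta w\|_p^p$ is least at $\theta=0$, and $\int_Bs_p(g)\,w\,dB=0$. Multiplying this by $s_p(\tau)$ and subtracting,

$$\int_B\big[s_p(\tau g+w)-s_p(\tau g)\big]\,w\,dB=0 .$$

The integrand is positive wherever $w\ne0$. Thus $w=l(\mathbf h)$ vanishes almost everywhere, contrary to the independence of the $\phi_i$. Q.E.D.

*Note.* The singular case does occur. On four points take

$$f=(2,1,0,0),\qquad\phi_1=(1,-4,1,0),\qquad\phi_2=(0,0,-1,4),$$

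and let $p=3$. Then $\mathbf a_3=\mathbf 0$ by (1), so that $C=\operatorname{diag}(18,0)$ and $\mathbf b=(4\log2,\,0)$. Equation (4) gives $d_1=(\log2)/9$, and minimizing $|d_1-d_2|^3+64|d_2|^3$ gives $d_2=(\log 2)/81$. In particular, replacing $C^{-1}$ in (5) by the Moore–Penrose inverse would give the wrong derivative.

To move the example to $B=[0,4]$, replace each vector $(c_1,\ldots,c_4)$ by the continuous function equal to $c_k|\sin\pi x|$ on $[k-1,k]$. Every $\mathbf a_q$ is unchanged, and $C_{22}$ is still zero at $p=3$. So even on an interval Lemma 1 of [3] can fail, and the formula for the derivative must then be read as in the last sentence of the Theorem.
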